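# Global Stability of Scalable Congestion Control under Heterogeneous Round-Trip Times

Claude

*Autonomous unpublished manuscript*

## Abstract

In the congestion control law of Paganini, Doyle and Low, each source sets its gain from its own round-trip time and hop count. The linearized system is then stable on every network. Whether any network-independent gain makes the nonlinear system globally stable has, to our knowledge, been open since 2001. We show that it does. If the normalized gain of every source is at most $1/2$, the rates converge to the optimal allocation from every initial condition, for all topologies, capacities and delays. No constant above $\pi/2$ is possible. The theorem also covers general demand curves and asynchronous sources, and it bounds the total transient by an absolute constant times the initial dual gap. A corollary on windows follows Rescaled ASGD in treating sources as workers whose contributions are weighted by their cycle times. The stability proof evaluates each contribution over that source's own cycle.

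## 1 Introduction

We study the network utility maximization problem

$$
\max_{0\le x_r\le \bar x_r}\ \sum_r U_r(x_r)\qquad\text{subject to}\qquad \sum_{r\ni l}x_r\le c_l\quad\text{for every link } l. \tag{1}
$$

Source $r$ sends at rate $x_r$ along a fixed route of $M_r$ links, and link $l$ has capacity $c_l$. In dual congestion control, each link raises its price when overloaded and lowers it otherwise. Each source chooses its rate from the total price $q_r$ of its route (Kelly et al., 1998; Low and Lapsley, 1999).

The difficulty is delay. Source $r$ sees the effect of a decision only after its round-trip time $\tau_r$. Sources that share a link can have round-trip times that differ by orders of magnitude.

**Scalable Congestion Control.** Paganini et al. (2001) proposed the laws

$$
\dot p_l=\frac{y_l-c_l}{c_l}\quad(\text{reflected at } p_l=0),\qquad x_r=\bar x_r\exp\Big(-\frac{\alpha_r q_r}{M_r\tau_r}\Big), \tag{2}
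$$

where $p_l$ and $y_l$ are the price and load of link $l$. They proved linear stability for $\alpha_r<1$, a range later extended to $\alpha_r<\pi/2$ (Paganini et al., 2005). The condition is *scalable*: it remains valid however many sources join the network, and whatever their delays and peak rates are.

**Global Stability.** Linear stability says nothing about recovery from a surge in traffic. This raises the following question.

> Is there an absolute constant $\alpha_0>0$ such that (2) is globally asymptotically stable on every network whenever all $\alpha_r\le\alpha_0$?

The linear analysis works because the slope of each demand curve is proportional to $x_r$, and the equilibrium rates on a link sum to at most $c_l$. Away from equilibrium the second fact fails. Replacing each slope by its maximum leads to conditions such as $\sum_{r\ni l}\alpha_r\bar x_r\lesssim c_l$. If $N$ sources can each fill a link, this forces gains of order $1/N$. Table 1 summarizes the guarantees known to us.

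*Table 1: Guarantees for dual congestion control with delays.*

| Reference | Topology | Guarantee | Gain condition |
|---|---|---|---|
| Paganini et al. (2001, 2005) | any | linearized | $\alpha_r<\pi/2$ |
| Wang and Paganini (2002); Peet and Lall (2007) | one link | global | specific to one link |
| Low and Lapsley (1999) | any | global | depends on largest delay, largest slope and number of sources |
| Fan et al. (2004); Papachristodoulou (2004) | any | global | depends on worst-case slopes or peak rates |
| **Theorem 4.1, Corollary 4.2** | **any** | **global** | $\alpha_r\le 1/2$ |

**From Workers to Sources.** Mahran, Maranjyan and Richtárik (2026) study asynchronous SGD in which worker $i$ returns a stale gradient every $\tau_i$ time units. Their method, Rescaled ASGD, weights that gradient in proportion to $\tau_i$, so that all workers have the same influence per unit time. Individual updates need not be descent steps. It is enough that the contributions, summed over workers and over a cycle, form one.

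Congestion control has the same structure. The dual of (1) has one term per source. A source that sends $\tau_r x_r$ packets per round trip delivers a stale gradient of its term with weight $\tau_r$. Our proof also gives up on instantaneous descent. We split each price increment among the sources that caused it, and then sum the pieces belonging to one source along its route and over its cycle.

Two ingredients are needed to obtain a scalable condition. First, each source is evaluated over its own cycle, since a common cycle would bring in the largest delay. Second, we cannot bound the effect of staleness by a smoothness constant. Instead, we split increments in proportion to current traffic. The amount charged to a packet then saturates under overload, and the problem reduces to an inequality about a single source.

**Contributions and Insights.** We answer the question with $\alpha_0=1/2$, which is within a factor $\pi$ of the best possible constant. The result holds for all demand curves with a Lipschitz logarithm, and it allows sources to read prices at irregular times.

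The condition is also unchanged when a demand curve is multiplied by a constant. Rescaling windows by round-trip times therefore removes the bias toward fast sources without tightening the condition.

## 2 Problem Setup

There are finitely many links and sources. We identify a source with its nonempty route, so $M_r=|r|$. Every link has $c_l>0$ and carries at least one source.

**Assumption 2.1 (Round-Trip Delays).** For $l\in r$, the forward delay $\tau^f_{lr}\ge0$ and the backward delay $\tau^b_{lr}\ge 0$ are constant, and $\tau^f_{lr}+\tau^b_{lr}=\tau_r>0$.

**Assumption 2.2 (Utilities).** Each $U_r$ is continuous, increasing and strictly concave on $(0,\bar x_r]$. Its value at $0$ is its limit there, possibly $-\infty$.

For $q\ge0$, let

$$
\phi_r(q):=\max_{0\le x\le\bar x_r}\{U_r(x)-qx\},
$$

and let the *demand* $f_r(q)$ be the maximizer. Then $f_r$ is nonincreasing, $f_r(q)\to0$ as $q\to\infty$, and $\phi_r'=-f_r$.

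**Assumption 2.3 (Bounded Relative Sensitivity).** Each $f_r$ is positive, and $\log f_r$ is $\kappa_r$-Lipschitz.

The source law in (2) corresponds to

$$
U_r(x)=\kappa_r^{-1}x\big(1-\log(x/\bar x_r)\big),\qquad \kappa_r=\frac{\alpha_r}{M_r\tau_r}.
$$

Logarithmic and power utilities also satisfy both assumptions, because rates are capped at $\bar x_r$.

The dual objective is

$$
D(p):=\sum_l c_lp_l+\sum_r\phi_r\Big(\sum_{l\in r}p_l\Big),\qquad p\ge0 .
$$

It is convex. It is also coercive, since $\phi_r(q)\ge U_r(\delta)-q\delta$ for every small $\delta>0$. Let $D^*$ be its minimum and $P^*$ its compact set of minimizers. A vector $p\ge0$ belongs to $P^*$ exactly when

$$
\sum_{r\ni l}f_r\Big(\sum_{k\in r}p_k\Big)\le c_l\quad\text{for all } l,\quad\text{with equality if } p_l>0. \tag{3}
$$

In that case the rates $f_r(\sum_{k\in r}p_k)$ form the unique solution $x^*$ of (1).

## 3 Price Dynamics with Stale Feedback and Rescaled Windows

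Route prices, rates and loads are given by

$$
q_r(t)=\sum_{l\in r}p_l(t-\tau^b_{lr}),\qquad x_r(t)=f_r\big(q_r(t-\sigma_r(t))\big),\qquad y_l(t)=\sum_{r\ni l}x_r(t-\tau^f_{lr}). \tag{4}
$$

Here $\sigma_r:\mathbb R\to[0,\bar\sigma_r]$ is an arbitrary measurable function, the age of the price reading that source $r$ is using. Link $l$ has stepsize $\gamma_l>0$, and for almost every $t\ge0$,

$$
\dot p_l(t)=\begin{cases}\gamma_l\,\big(y_l(t)/c_l-1\big)&\text{if } p_l(t)>0\text{ or } y_l(t)>c_l,\\ 0&\text{otherwise.}\end{cases} \tag{5}
$$

We call a link *active* in the first case. Define

$$
T_r:=\tau_r+\bar\sigma_r,\qquad \Gamma_r:=\sum_{l\in r}\gamma_l,\qquad H:=2\max_rT_r .
$$

We call $T_r$ the cycle length of source $r$.

An initial history is a continuous nonnegative price path on $[-H,0]$, extended to earlier times as a constant. Each history determines a unique solution for all $t\ge0$. This follows by Picard iteration, because each $f_r$ is Lipschitz and reflection at zero is a Lipschitz map in the supremum norm.

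**Rescaled Windows.** Suppose a source acts only once per round trip. At the start of each round it does the following:

1. It reads its route price $q$.
2. It sets its window to $W_r=\tau_r f_r(q)$.
3. It sends $W_r$ at a constant rate during the round.

This is (4) with $\bar\sigma_r=\tau_r$. Step 2 is the usual conversion from a rate to a window. On the dual problem it is also the rescaling of Mahran et al. (2026): the gradient $\phi_r'(q)$ is delivered once per $\tau_r$, with weight $\tau_r$. The periods and phases of different sources need not be related.

## 4 Convergence Guarantees

We measure overload, together with unused capacity that carries a positive price, by the residual

$$
\mathcal E(t):=\sum_{l\text{ active at }t}\gamma_l\Big(\sqrt{y_l(t)}-\sqrt{c_l}\Big)^2 .
$$

All proofs for this section are in Appendix B.

**Theorem 4.1 (Global Stability).** *Let Assumptions 2.1–2.3 hold, and suppose that*

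$$
\kappa_r\,\Gamma_r\,T_r\le\tfrac12\qquad\text{for every source } r. \tag{6}
$$

*Then the system (4)–(5) has the following properties.*

1. *From every initial history, $x(t)\to x^*$ and $\operatorname{dist}(p(t),P^*)\to0$.*
2. *For every $\varepsilon>0$ there is $\delta>0$ such that, if the history is uniformly within $\delta$ of a point of $P^*$, then $\operatorname{dist}(p(t),P^*)\le\varepsilon$ for all $t\ge0$.*
3. *If the history is a constant $p^0$, then*
$$
\int_0^\infty\mathcal E(t)\,dt\le20\,\big(D(p^0)-D^*\big).
$$

Condition (6) involves only source $r$ and the stepsizes on its route. It contains no capacity, no peak rate and no parameter of another source. The theorem also needs no rank or strict complementarity assumption. For the laws (2), the left side of (6) equals $\alpha_r$.

**Corollary 4.2 (Scalable Global Stability and Settling Time).** *On every network, the laws (2) with $0<\alpha_r\le1/2$ make $P^*$ globally asymptotically stable, and the rates converge to $x^*$.*

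*Suppose further that all $\alpha_r=1/2$ and that the history is zero. Let*

$$
Y:=\sum_rM_r\bar x_r,\qquad \tau_A:=\frac1Y\sum_rM_r\bar x_r\,\tau_r .
$$

*Then the set of times at which $\mathcal E(t)>\varepsilon Y$ has measure at most $40\,\tau_A/\varepsilon$.*

Here $Y$ is the total load on all links at zero price. The time bound depends on a traffic-weighted arithmetic mean of the round-trip times, so a very slow source with little traffic has a correspondingly small weight.

**Round-Trip Bias without Rescaling.** Mahran et al. (2026) show that equal stepsizes make asynchronous SGD minimize a frequency-weighted objective. The next result is the counterpart for windows.

**Corollary 4.3 (Rescaled and Unscaled Windows).** *Let Assumptions 2.1–2.3 hold, let each source act once per round trip, and suppose $\kappa_r\Gamma_r\tau_r\le1/4$ for all $r$. Then, from every initial history:*

1. *With windows $W_r=\tau_rf_r(q)$, the rates converge to $x^*$.*
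2. *With windows $W_r=f_r(q)$, the prices approach the minimizers of*
$$
\sum_lc_lp_l+\sum_r\tau_r^{-1}\phi_r\Big(\sum_{l\in r}p_l\Big),
$$
*and the rates converge to the solution of (1) with utilities $\tau_r^{-1}U_r(\tau_rx)$ and caps $\bar x_r/\tau_r$.*

For any prescribed utilities satisfying our assumptions, the hypothesis holds if each link chooses $\gamma_l\le\min_{r\ni l}(4\kappa_rM_r\tau_r)^{-1}$. This requires information only about the sources that cross the link.

## 5 Conclusion

The scaling that makes (2) linearly stable on all networks also makes it globally stable, at the cost of a constant factor in the gain. The proof evaluates each source's share of the price updates over that source's own cycle.

We do not determine the best constant. Global stability on general networks for $1/2<\alpha_r\le\pi/2$ remains open. Our $M_r$ counts all links on a route, whereas the linear theory needs only those that are bottlenecks at equilibrium. Finally, we use the standard fluid model with constant propagation delays, so delays that depend on queue lengths are not covered.

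## Appendix A: Related Work

**Local Stability.** For primal controllers, Johari and Tan (2001) conjectured that each source needs to scale its gain only by its own round-trip time. Massoulié (2002) and Vinnicombe (2000) proved results of this form, and Paganini et al. (2001, 2005) developed the dual theory. These analyses concern the linearization. They rely on the identity $\tau^f_{lr}+\tau^b_{lr}=\tau_r$, which we also use, in Lemma B.5.

**Global Stability with Delays.** Low and Lapsley (1999) prove convergence of the asynchronous dual gradient method for a sufficiently small common stepsize. Wang and Paganini (2002, 2006) and Peet and Lall (2007) study (2) through trajectory bounds and input–output methods. Fan et al. (2004) use small-gain arguments. Papachristodoulou (2004) treats arbitrary networks with a Lyapunov–Krasovskii functional and is the closest precedent in method. Adding integral terms to a delay-free Lyapunov function is standard in that literature. The new ingredients here are the traffic-proportional splitting of Lemma B.2 and the single-source inequality of Lemma B.4.

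Ying et al. (2006) and Ranjan et al. (2006) obtain delay-independent stability for other controllers by restricting the utility and price functions. For (5) with fixed demand curves no such result is possible, as Appendix C shows.

**Wright's Equation.** With one link and one source, (2) is Wright's equation as long as the price is positive. Wright (1955) proved global attraction for $\alpha\le3/2$. Van den Berg and Jaquette (2018) completed the range up to $\pi/2$ with a computer-assisted proof.

## Appendix B: Proofs

### B.1 Preliminaries

**Notation.** For $a>-1$, write $w=1+a$ and define

$$
b(a):=1-\frac1w,\qquad h(a):=\frac{a^2}{w}=w+\frac1w-2,\qquad \chi(a):=\Big(1-\frac1{\sqrt w}\Big)^2,\qquad \psi:=b+\frac{\chi}{20}.
$$

We write $a_\pm=\max\{\pm a,0\}$. Along a solution, set

$$
v_l:=\frac{\dot p_l}{\gamma_l},\qquad a_r(t):=\frac{\dot q_r(t)}{\Gamma_r}=\sum_{l\in r}\frac{\gamma_l}{\Gamma_r}\,v_l(t-\tau^b_{lr}),\qquad z_r(t):=f_r(q_r(t)).
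$$

Thus $z_r$ is the rate that source $r$ would choose from a fresh reading.

**Elementary Facts.**

- **(F1)** $b(a)=a-h(a)$.
- **(F2)** $\psi$ is concave. It is a convex combination of the concave functions $b$ and $b+\chi=2-2/\sqrt w$.
- **(F3)** $h=(1+\sqrt w)^2\chi$. Hence $\chi\le h$ always, and $\chi\le\min\{1,h/4\}$ for $a\ge0$.
- **(F4)** For $a<0$, we have $\chi\le-b$ and $h\ge a^2$.

**Proof Outline.** Lemma B.1 shows that solutions are bounded. Its constants depend on the network, but they do not enter (6) or part 3 of the theorem. Lemma B.2 splits a link's price increment among its sources. Lemmas B.3 and B.4 bound one source's share over one cycle. Lemma B.5 combines these into a decreasing functional, and Lemma B.6 shows that slowly moving prices are nearly optimal.

### B.2 Auxiliary Results

**Lemma B.1 (Boundedness).** *Suppose the history is bounded by $B_0$. Then $p$ is bounded, and for almost every $t\ge0$ each $v_l(t)$ lies in a compact subset of $(-1,\infty)$. Both bounds depend only on $B_0$ and the network. Moreover, $\|\dot p\|^2\le C\mathcal E$ almost everywhere, with $C$ depending only on the network.*

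*Proof.* Since $0<y_l\le\sum_{r\ni l}f_r(0)$, there is $K$ with $|\dot p_l|\le K$ for all $l$. Choose $P$ such that $\sum_{r\ni l}f_r(P)<c_l$ for all $l$.

Suppose $t\ge H$ and $p_l(t)>P+KH$. Then $p_l>P$ on $[t-H,t]$, so every rate entering $y_l(t)$ was computed from a route price above $P$. Hence $y_l(t)<c_l$, and $p_l$ is decreasing. It follows that $p_l\le B:=\max\{B_0,P\}+KH$ at all times.

Consequently $x_r\ge f_r(M_rB)>0$, which keeps $v_l$ away from $-1$. Finally, an inactive link has $\dot p_l=0$, and an active link has

$$
\dot p_l^2=\frac{\gamma_l^2(\sqrt{y_l}+\sqrt{c_l})^2}{c_l^2}\,(\sqrt{y_l}-\sqrt{c_l})^2,
$$

where the first factor is bounded. ∎

**Lemma B.2 (Price Step Decomposition).** *For almost every $t\ge0$,*

$$
\sum_lc_l\,\dot p_l(t)+\frac{\mathcal E(t)}{20}=\sum_r\sum_{l\in r}\gamma_l\,x_r(t-\tau^f_{lr})\,\psi(v_l(t)).
$$

*Proof.* The right side equals $\sum_l\gamma_ly_l\psi(v_l)$. An inactive link has $v_l=0$ and contributes zero to both sides. An active link has $1+v_l=y_l/c_l$, so

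$$
y_l\,b(v_l)=c_lv_l,\qquad y_l\,\chi(v_l)=(\sqrt{y_l}-\sqrt{c_l})^2 .
$$

Multiplying by $\gamma_l$ and summing gives the claim. ∎

The next two lemmas do not refer to the network. Fix $t$ and $T>0$. On $[t-T,t]$, let $a$ be measurable with values in a compact subset of $(-1,\infty)$. Let $z$ be positive and absolutely continuous, with

$$
-\frac{z\,a_+}{2T}\le\dot z\le\frac{z\,a_-}{2T}\qquad\text{almost everywhere.} \tag{7}
$$

Define

$$
S_\pm:=\frac1T\int_{t-T}^tz(s)\,h(a(s))\,\mathbf 1\{\pm a(s)>0\}\,ds .
$$

**Lemma B.3 (Drift over a Cycle).**

1. *Let $X=\max_{[t-T,t]}z$ and $\delta=X-z(t)$. Then $S_+\ge4\delta^2/(X+2\delta)$.*
2. *Let $s_0\in[t-T,t]$, and suppose $\delta=z(t)-z(s_0)>0$. Then $\delta\le\frac25z(t)$ and $S_-\ge4\delta^2/z(t)$.*

*Proof.* For part 1, put $J=\frac1T\int_{t-T}^tz\,a_+$. Integrating the left inequality of (7) from a maximizer of $z$ to $t$ gives $J\ge2\delta$. By Cauchy–Schwarz,

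$$
J^2\le S_+\cdot\frac1T\int_{t-T}^tz\,(1+a_+)\le S_+(X+J).
$$

The claim follows because $J\mapsto J^2/(X+J)$ is increasing on $[0,\infty)$.

For part 2, the bound $a_-<1$ gives $\dot z\le z/(2T)$. Hence $z(s_0)\ge e^{-1/2}z(t)\ge\frac35z(t)$. Let $s_1\le t$ be the first time after $s_0$ at which $z$ equals $z(t)$, so that $z\le z(t)$ on $[s_0,s_1]$. By (7), Cauchy–Schwarz and (F4),

$$
2\delta\le\frac1T\int_{s_0}^{s_1}z\,a_-\le\Big(\frac1T\int_{s_0}^{s_1}z\Big)^{1/2}\Big(\frac1T\int_{s_0}^{s_1}z\,a_-^2\Big)^{1/2}\le\sqrt{z(t)\,S_-}.\qquad∎
$$

**Lemma B.4 (Cycle Inequality).** *Define $\rho:=\frac{17}{20}z\,h(a)$ where $a\ge0$, and $\rho:=\frac14z\,h(a)$ where $a<0$. Then, for every $s_0\in[t-T,t]$,*

$$
z(s_0)\,\psi(a(t))\le z(t)\,a(t)-\rho(t)+\frac1T\int_{t-T}^t\rho(s)\,ds. \tag{8}
$$

*Proof.* Write $Z=z(s_0)$, and let $z,a,b,h,\chi$ denote values at time $t$. By (F1),

$$
Z\psi(a)-za=Q-zh,\qquad\text{where}\quad Q:=(Z-z)\,b+\frac{Z\chi}{20}.
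$$

The integral term in (8) equals $\frac{17}{20}S_++\frac14S_-$. It therefore suffices to prove

$$
Q\le\tfrac3{20}zh+\tfrac{17}{20}S_+\quad\text{if } a\ge0,\qquad\quad Q\le\tfrac34zh+\tfrac14S_-\quad\text{if } a<0. \tag{9}
$$

Both (7) and (9) are invariant under multiplying the path $z$ by a positive constant, so we may normalize it in each case.

*Case 1: $a\ge0$.* Normalize so that $X=1$ in Lemma B.3(1). Then $z=1-\delta$, $Z\le1$ and $S_+\ge4\delta^2/(1+2\delta)$. By the AM–GM inequality and $\sqrt{1+8\delta}\le1+4\delta$,

$$
\frac\delta w+\frac h8=\frac18\Big(w+\frac{1+8\delta}{w}-2\Big)\ge\frac{\sqrt{1+8\delta}-1}{4}=\frac{2\delta}{1+\sqrt{1+8\delta}}\ge\frac{\delta}{1+2\delta}.
$$

Multiplying by $z=1-\delta\le1$ gives

$$
\frac\delta w+\frac{zh}8\ge\frac{\delta(1-\delta)}{1+2\delta}.
$$

Since $b\ge0$, we obtain

$$
(Z-z)\,b\le\delta-\frac\delta w\le\frac{zh}8+\frac{3\delta^2}{1+2\delta}\le\frac{zh}8+\frac34S_+ .
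$$

It remains to bound $Z\chi$, for which we use (F3). If $\delta\le1/2$, then $Z\le2z$ and so $Z\chi\le zh/2$. If $\delta>1/2$, then $S_+\ge1/2$ and so $Z\chi\le1\le2S_+$. In both cases,

$$
Q\le\Big(\frac18+\frac1{40}\Big)zh+\Big(\frac34+\frac1{10}\Big)S_+,
$$

which is the first inequality in (9).

*Case 2: $a<0$ and $Z\ge z$.* By (F4) and (F3),

$$
Q=(Z-z)\Big(b+\frac\chi{20}\Big)+\frac{z\chi}{20}\le\frac{zh}{20}.
$$

*Case 3: $a<0$ and $Z<z$.* Normalize so that $z=1$, and put $\delta=1-Z$. Lemma B.3(2) gives $\delta\le2/5$ and $\delta^2\le S_-/4$. By AM–GM,

$$
(Z-z)\,b-\frac h2=1-\delta-\frac12\Big(w+\frac{1-2\delta}{w}\Big)\le1-\delta-\sqrt{1-2\delta}=\frac{\delta^2}{1-\delta+\sqrt{1-2\delta}} .
$$

The last denominator is at least $3/5+1/\sqrt5>1$. Also $Z\chi\le h$ by (F3). Hence $Q\le\frac{11}{20}zh+\frac14S_-$, which completes the proof of (9). ∎

We now return to the network. For a general history, put $t_0=H$. For a constant history we may take $t_0=0$, with $v_l=0$ at negative times. Let $\rho_r$ be the function of Lemma B.4 built from $(z_r,a_r)$. For $t\ge t_0$, define

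$$
\begin{aligned}
V(t):={}&\sum_lc_lp_l(t)+\sum_r\phi_r(q_r(t))-\sum_r\sum_{l\in r}\gamma_l\int_{t-\tau^b_{lr}}^tx_r(s-\tau^f_{lr})\,\psi(v_l(s))\,ds\\
&+\sum_r\Gamma_r\int_{t-T_r}^t\frac{s-t+T_r}{T_r}\,\rho_r(s)\,ds .
\end{aligned}
$$

The third term holds each source's share of a price increment until the source hears of it. The fourth term averages over the source's cycle. Only values of $v$ on $[t-H,t]$ appear. By Lemma B.1, $V$ is bounded and locally Lipschitz.

**Lemma B.5 (Descent).** *Under (6), $\dot V\le-\mathcal E/20$ for almost every $t\ge t_0$.*

*Proof.* We have $\frac{d}{dt}\phi_r(q_r)=-\Gamma_rz_ra_r$. By Lemma B.2, the derivative of the first term of $V$ and the contribution of the upper limits in the third term add up to $-\mathcal E/20$. At the lower limits, Assumption 2.1 turns every rate of source $r$ into the same value $x_r(t-\tau_r)$. Therefore

$$
\dot V=-\frac{\mathcal E}{20}+\sum_r\Gamma_r\Big[x_r(t-\tau_r)\sum_{l\in r}\frac{\gamma_l}{\Gamma_r}\,\psi\big(v_l(t-\tau^b_{lr})\big)-z_ra_r+\rho_r-\frac1{T_r}\int_{t-T_r}^t\rho_r\Big].
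$$

We show that each bracket is nonpositive. By (F2) and Jensen's inequality, the inner sum is at most $\psi(a_r(t))$. By (4), $x_r(t-\tau_r)=z_r(s_0)>0$, where

$$
s_0=t-\tau_r-\sigma_r(t-\tau_r)\in[t-T_r,t].
$$

Since $\log f_r$ is nonincreasing and $\kappa_r$-Lipschitz, and $\dot q_r=\Gamma_ra_r$, we have almost everywhere

$$
-\kappa_r\Gamma_r\,(a_r)_+\le\frac{\dot z_r}{z_r}\le\kappa_r\Gamma_r\,(a_r)_- .
$$

Together with (6), this gives (7) with $T=T_r$. Lemma B.4 now shows that the bracket is at most zero. ∎

**Lemma B.6 (Slow Prices Are Nearly Optimal).** *Let $p^{(k)}$ be uniformly bounded solutions, and let $t_k\ge H$ satisfy $\int_{t_k-H}^{t_k+1}\|\dot p^{(k)}\|^2\to0$. Then $\operatorname{dist}(p^{(k)}(t_k),P^*)\to0$.*

*Proof.* It suffices to show that every limit point $\hat p$ of $p^{(k)}(t_k)$ lies in $P^*$. Pass to a subsequence converging to $\hat p$. By Cauchy–Schwarz, $p^{(k)}-\hat p\to0$ uniformly on $[t_k-H,t_k+1]$. Hence, uniformly on $[t_k,t_k+1]$,

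$$
y_l^{(k)}\to\hat y_l:=\sum_{r\ni l}f_r\Big(\sum_{j\in r}\hat p_j\Big).
$$

By (5), $\dot p_l\ge\gamma_l(y_l/c_l-1)$, with equality when $p_l>0$. Integrate over $[t_k,t_k+1]$ and let $k\to\infty$. This gives $\hat y_l\le c_l$, with equality if $\hat p_l>0$, which is (3). ∎

### B.3 Proof of Theorem 4.1

*Part 1.* Since $V$ is bounded, Lemma B.5 gives $\int^\infty\mathcal E<\infty$. By Lemma B.1, $\dot p\in L^2(0,\infty)$. Applying Lemma B.6 to this solution along arbitrary $t_k\to\infty$ gives $\operatorname{dist}(p(t),P^*)\to0$.

The oscillation of $p$ on $[t-H,t]$ also tends to zero, and every point of $P^*$ induces the rates $x^*$. Hence $x(t)\to x^*$.

*Part 3.* On the compact range given by Lemma B.1, both $|\psi(a)|$ and $h(a)$ are at most a constant times $|a|$. Each $\phi_r$ is Lipschitz. Therefore

$$
|V(t)-D(p(t))|\le C'\int_{t-H}^t\|\dot p(s)\|\,ds, \tag{10}
$$

where $C'$ depends only on the network and a bound on the history. By part 1 and (10), $V(t)\to D^*$. Lemma B.5 then gives

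$$
\int_{t_0}^\infty\mathcal E(t)\,dt\le20\,\big(V(t_0)-D^*\big). \tag{11}
$$

For a constant history, $t_0=0$ and $V(0)=D(p^0)$.

*Part 2.* Since $P^*$ is compact, it suffices to take histories that converge uniformly to some $p^*\in P^*$ and show that the corresponding solutions satisfy $\sup_{t\ge0}\operatorname{dist}(p^{(k)}(t),P^*)\to0$.

The constant $p^*$ is a solution, with loads $y^*$. By Grönwall's inequality, $p^{(k)}\to p^*$ and $y^{(k)}\to y^*$ uniformly on $[0,H]$. There are two kinds of links.

- If $y_l^*=c_l$, then $\dot p_l^{(k)}\to0$ uniformly on $[0,H]$.
- If $y_l^*<c_l$, then $p_l^*=0$ and, for large $k$, $\dot p_l^{(k)}\le0$ on $[0,H]$. Thus $\int_0^H|\dot p_l^{(k)}|\le p_l^{(k)}(0)\to0$.

So $\dot p^{(k)}\to0$ in $L^1(0,H)$. The derivatives are uniformly bounded, so this also holds in $L^2(0,H)$. By (10), $V^{(k)}(H)\to D^*$. Then (11) with $t_0=H$ and Lemma B.1 give $\int_0^\infty\|\dot p^{(k)}\|^2\to0$. Lemma B.6 now applies to every choice of $t_k\ge H$, which proves the claim. ∎

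### B.4 Proof of Corollaries 4.2 and 4.3

For the laws (2), we have $\gamma_l=1$, $\Gamma_r=M_r$, $T_r=\tau_r$ and $\kappa_r=\alpha_r/(M_r\tau_r)$. Condition (6) becomes $\alpha_r\le1/2$, so the first claim of Corollary 4.2 follows from Theorem 4.1.

In this case $\phi_r=f_r/\kappa_r\ge0$, and hence $D^*\ge0$. With $\alpha_r=1/2$,

$$
D(0)-D^*\le\sum_r2M_r\tau_r\bar x_r=2Y\tau_A .
$$

Part 3 of Theorem 4.1 gives $\int_0^\infty\mathcal E\le40Y\tau_A$. Markov's inequality yields the time bound.

In Corollary 4.3 we have $T_r=2\tau_r$, so the hypothesis is (6). The first claim is then part 1 of Theorem 4.1. With unscaled windows the sending rate is $f_r(q)/\tau_r$. This is the demand of the utility $\tau_r^{-1}U_r(\tau_rx)$ with cap $\bar x_r/\tau_r$, and its dual term is $\phi_r/\tau_r$. Its logarithm is still $\kappa_r$-Lipschitz, so Theorem 4.1 applies again. ∎

## Appendix C: On the Necessity of Bounding the Gain

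We recall the classical example showing that $1/2$ cannot be replaced by any constant above $\pi/2$. Take (2) with one link, one source and $\bar x>c$. The equilibrium price $p^*$ is positive. Near it, $u=-\frac\alpha\tau(p-p^*)$ satisfies Wright's equation

$$
\dot u(t)=-\frac\alpha\tau\big(e^{u(t-\tau)}-1\big).
$$

The linearization has the solution $e^{\lambda t/\tau}$ whenever $\lambda+\alpha e^{-\lambda}=0$. For $\theta\in(\pi/2,\pi)$, this equation holds with

$$
\lambda=-\theta\cot\theta+i\theta,\qquad \alpha=\frac{\theta}{\sin\theta}\,e^{-\theta\cot\theta}.
$$

Here $\operatorname{Re}\lambda>0$, and $\alpha$ takes every value in $(\pi/2,\infty)$ as $\theta$ varies. An equilibrium of a smooth retarded equation is unstable if its linearization has a characteristic root with positive real part (Hale and Verduyn Lunel, 1993). The supremum of the admissible constants $\alpha_0$ therefore lies in $[1/2,\pi/2]$.
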